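# The Worst-Case Noise Floor of Constant-Step Riemannian SGD, with Application to Online Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Borsoi and Richard (2024) detect changes in manifold-valued streams by comparing two runs of constant-step Riemannian stochastic gradient descent (R-SGD). Their guarantees rest on a convergence bound whose noise term does not vanish with the step size. We determine the worst-case order of this term. Consider a $\mu$-strongly convex, $L$-smooth objective, sectional curvature at least $-k^2$, step size $\alpha\le 1/(2L)$, and noise of variance $\sigma^2$ and bounded kurtosis. The noise floor of the last iterate is, up to constants,

$$\min\Big\{\frac{L\alpha\sigma^2}{\mu},\ \ \alpha\sigma^2\log\Big(1+\frac L\mu\Big)+\frac{k^2\alpha^2\sigma^4}{\mu}\Big\}.$$

The diameter of the domain plays no role, and curvature enters only at second order in $\alpha$. The same analysis gives exponentially small false alarm and miss probabilities for the detector, and a delay of optimal order for small changes.

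## 1. Introduction

Online change point detection (CPD) asks for an alarm soon after the distribution of a data stream has changed. For data on a Riemannian manifold, Wang et al. (2024) track a generalized Karcher mean with a slow and a fast R-SGD recursion, and raise an alarm when the two separate. The step sizes are constant, so the estimates keep fluctuating. The size of these fluctuations decides which changes can be detected.

Their main result (Theorem 4.1 there) states that, on a domain of diameter $D$,

$$\mathbb E f(m_s)-f(m^*)\le \frac{(1-\epsilon)^{s-1}D^2}{2\alpha}+\frac{\alpha\sigma^2}{2\epsilon},\qquad \epsilon=\min\{1/\zeta,\alpha\mu\},\quad \zeta=\frac{kD}{\tanh kD}.\tag{1}$$

The last term is at least $\sigma^2/(2\mu)$ for every step size. The gradient-dominance argument, used on manifolds by Durmus et al. (2021), lowers it to order $L\alpha\sigma^2/\mu$. That bound still grows linearly in the condition number $L/\mu$.

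Our contributions are the following.

1. **Upper bound.** We replace the condition number by its logarithm, at the price of a curvature term of order $\alpha^2$. The result holds in expectation and with high probability, on bounded or unbounded domains (Theorem 4.1).

2. **Matching lower bound.** The resulting floor is attained, up to a universal constant, for all $\mu,L,k,\alpha,\sigma$ and every number of iterations (Theorem 4.2).

3. **Detection guarantees.** We obtain exponential error bounds for the detector (Theorems 4.3 and 4.4) and a delay of optimal order (Corollary 4.5). These also apply on the Grassmann manifold, which the original analysis excludes.

## 2. Related work

**Online CPD:** Comparing two forgetting factors is the principle of NEWMA (Keriven et al., 2020). Wang et al. (2024) brought it to general manifolds, and Wang et al. (2025) studied a robust variant experimentally. Sankararaman & Narayanaswamy (2023) derive Euclidean CPD guarantees from the concentration of SGD, which is also our route. Boniece et al. (2026) and Zhang et al. (2026) monitor metric-space data with other statistics.

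**Riemannian optimization:** Bonnabel (2013) proved the asymptotic convergence of R-SGD. Zhang & Sra (2016) obtained rates that depend on $\zeta$. Durmus et al. (2021) treat fixed steps without a bounded domain, and prove a bound of the form (4) below. Chang et al. (2026) construct confidence sequences for the minimizer on a bounded ball.

For the squared-distance cost in nonpositive curvature, curvature-free distance bounds for recursive means are due to Sturm (2003) and Brunel & Serres (2025). Boukhateb et al. (2026) treat positive curvature. These results use the structure of that cost, whereas (1) and our theorems allow any unbiased gradient estimate.

**Last iterates in Euclidean space:** Logarithmic factors for the last iterate are well known (Shamir & Zhang, 2013; Harvey et al., 2019; Liu & Zhou, 2024), and we claim no novelty for the flat case. The use of a Moreau envelope with a shrinking parameter as a potential is due to Grimmer & Shen (2026) and Condat & Richtárik (2026).

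Our potential is an envelope of this kind. Its new feature is a penalty that depends on the drop in objective value as well as on the distance. Zhang & Sra (2016) already combine squared distance with $\zeta$ times the objective gap. Our penalty is a local, quadratic version of that combination, and this is what removes $D$.

## 3. Background

Let $\mathcal M$ be a complete Riemannian manifold with distance $d$ and sectional curvature at least $-k^2$, where $k\ge0$. A *domain* is a closed set $\mathcal D\subseteq\mathcal M$ in which any two points are joined by a unique minimizing geodesic, and which contains that geodesic. It may be unbounded. For $m,z\in\mathcal D$, we write $\exp_m^{-1}(z)$ for the initial velocity of this geodesic.

We use the trigonometric bound of Zhang & Sra (2016). If a geodesic triangle has sides $r$ and $l$ enclosing an angle $\varphi$, its third side $r'$ satisfies

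$$r'^2\le r^2-2rl\cos\varphi+\frac{kr}{\tanh kr}\,l^2\le r^2-2rl\cos\varphi+(1+kr)\,l^2.\tag{2}$$

## 4. Method and analysis

### 4.1. Problem background

Independent samples $x_0,x_1,\dots$ have law $P_1$ before an unknown time $t_r$, and law $P_2$ from then on. Given a cost $c$, the generalized Karcher mean $m_i^*$ minimizes $f_i(m)=\mathbb E_{P_i}c(x,m)$. The size of the change is $J=d(m_1^*,m_2^*)$. Under the null hypothesis $\mathsf H_0$, all samples have law $P_1$.

### 4.2. The algorithm

Let $H(m,x)$ be an unbiased estimate of $\nabla f(m)$. From a fixed point $m_0\in\mathcal D$, R-SGD iterates

$$m_{t+1}=\exp_{m_t}\big(-\alpha H(m_t,x_t)\big).\tag{3}$$

The detector of Wang et al. (2024) runs (3) with two step sizes $\lambda<\Lambda$. It flags time $t$ when $g_t=d(m_{\lambda,t},m_{\Lambda,t})$ exceeds a threshold $\xi$.

### 4.3. Theoretical analysis

**Definition 1 (Strong convexity and smoothness).** A differentiable function $f$ is $\mu$-strongly convex and $L$-smooth on $\mathcal D$, with $0<\mu\le L$, if for all $m,z\in\mathcal D$,

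$$\tfrac\mu2d^2(m,z)\le f(z)-f(m)-\langle\nabla f(m),\exp_m^{-1}(z)\rangle\le\tfrac L2d^2(m,z).$$

We make three assumptions.

- **(A1)** $f$ satisfies Definition 1, and $\nabla f(m^*)=0$ at some $m^*\in\mathcal D$.
- **(A2)** The samples are i.i.d. At each $m\in\mathcal D$, the noise $\eta=H(m,x)-\nabla f(m)$ satisfies $\mathbb E\eta=0$, $\mathbb E\|\eta\|^2\le\sigma^2$ and $\mathbb E\|\eta\|^4\le\sigma_4^4$. The value $\sigma_4=\infty$ is allowed.
- **(A3)** $0<\alpha\le1/(2L)$, and a step from any $m\in\mathcal D$ is almost surely a minimizing geodesic ending in $\mathcal D$.

Wang et al. (2024) also assume a finite diameter and $\|H\|\le\rho$. They make the steps minimizing by keeping $\alpha\rho$ within the injectivity radius.

#### 4.3.1. Non-asymptotic convergence of R-SGD

For $s\ge1$, put

$$\Delta_s=f(m_s)-f(m^*),\qquad T=\min\{\alpha s,1/\mu\},\qquad \ell=\log(1+LT).$$

In this notation, the known gradient-dominance bound is

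$$\mathbb E\Delta_s\le(1-\alpha\mu)^s\Delta_0+\tfrac12L\alpha\sigma^2T.\tag{4}$$

**Theorem 4.1.** *Assume (A1)–(A3). There is a universal constant $C$ such that the following hold for all $s\ge1$, with the convention $0\cdot\infty=0$.*

*(a) The last iterate satisfies*

$$\mathbb E\Delta_s\le\Big(1-\frac{\alpha\mu}2\Big)^s\Delta_0+C\min\Big\{L\alpha\sigma^2T,\ \ \alpha\sigma^2\ell+k^2\alpha^2\sigma^4T+k^2\alpha^3\sigma_4^4\ell\Big\}.\tag{5}$$

*(b) On average over time, the logarithm disappears:*

$$\frac1s\sum_{t<s}\mathbb E\Delta_t\le\frac{8\Delta_0}{\alpha\mu s}+C\Big(\alpha\sigma^2+\frac{k^2\alpha^2\sigma^4}\mu+k^2\alpha^3\sigma_4^4\Big).$$

*(c) If $\|\eta\|\le b$ almost surely and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$\Delta_s\le\Big(1-\frac{\alpha\mu}2\Big)^s\Delta_0+C\Big(\alpha b^2\big(\ell+\log\tfrac1\delta\big)+k^2\alpha^2b^4T\Big).$$

The proof is in Appendix A.1 and gives $C=2300$, which we have not optimized.

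The term containing $\sigma_4$ is absorbed by the others in either of two situations:

- The kurtosis $\sigma_4^4/\sigma^4$ is bounded, or merely $O(1/(\alpha L))$. This follows from $\ell\le LT$.
- $\|H\|\le\rho$ and $\alpha k\rho=O(1)$. This follows from $\sigma_4^4\le4\rho^2\sigma^2$.

The noise term in (5) is then of order

$$\mathcal F=\min\big\{L\alpha\sigma^2T,\ \ \alpha\sigma^2\ell+k^2\alpha^2\sigma^4T\big\},$$

and the next theorem shows that this order cannot be lowered.

**Theorem 4.2.** *Let $0<\mu\le L$, $k\ge0$, $\sigma>0$, $0<\alpha\le1/(2L)$ and $s\ge1$. There is an instance of (A1)–(A3) on a ball of a Hadamard manifold, with $m_0=m^*$ and $\|\eta\|\le\sigma$, for which $\Delta_s\ge\mathcal F/1200$ almost surely.*

The proof is in Appendix A.2. For $s\ge1/(\alpha\mu)$, the two theorems give three regimes.

| Regime | Order of the worst-case floor |
|---|---|
| $k^2\alpha\sigma^2\le\mu\log(1+L/\mu)$ | $\alpha\sigma^2\log(1+L/\mu)$ |
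| $\mu\log(1+L/\mu)\le k^2\alpha\sigma^2\le L$ | $k^2\alpha^2\sigma^4/\mu$ |
| $k^2\alpha\sigma^2\ge L$ | $L\alpha\sigma^2/\mu$ |

For small steps, therefore, negative curvature costs no more than a constant factor, however large the domain is.

#### 4.3.2. Performance guarantee

Assume now that (A1)–(A3) hold for both laws and both step sizes on a common domain, with $\|\eta\|\le b$ and $\|H\|\le\rho$. One may always take $b=2\rho$. Let $A=3+17\Lambda k\rho$ and, for $\delta\in(0,1)$,

$$R_t(\delta)=A\,d(m_0,m_1^*)\,e^{-\lambda\mu t/4}+12\,b\sqrt{\frac{\Lambda\log(e/\delta)}\mu}+\frac{90\,k\Lambda b^2}\mu .$$

**Theorem 4.3.** *Under $\mathsf H_0$, we have $\mathbb P(g_t>2R_t(\delta))\le2\delta$ for every $t$. In particular, for $\xi>360\,k\Lambda b^2/\mu$,*

$$\limsup_{t\to\infty}\mathbb P(g_t>\xi)\le2e\exp\Big(-\frac{\mu\xi^2}{2304\,\Lambda b^2}\Big).$$

The proof is in Appendix A.3. For fixed $\xi$, this bound decays exponentially in $1/\Lambda$. The false alarm bound of Wang et al. (2024) never falls below $(2/\xi)(f(m^*)+\sigma^2/(2\mu))^{1/2}$.

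**Theorem 4.4.** *Suppose that a change of size $J$ occurs at $t_r$, and let $B$ be an integer. If*

$$2R_{t_r}(\delta)\le\xi<\frac J3,\qquad B\ge\frac{4\log(4A)}{\Lambda\mu},\qquad\lambda\rho B\le\frac\xi8,$$

*then $\mathbb P(g_{t_r+B}>\xi)\ge1-3\delta$.*

The proof is in Appendix A.4. The detection bound of Wang et al. (2024) is positive only when $J$ exceeds the standard deviation of the data. Theorem 4.4 covers arbitrarily small changes.

**Corollary 4.5.** *Fix $N\ge1$ and $0<p\le1/16$. Let $J_0>0$ be small enough in terms of $b,\rho,k,\mu,L$. One can choose $\lambda,\Lambda,\xi$, a burn-in time $t_0$ and a delay*

$$B=O\Big(\frac{b^2\log(N/p)}{\mu^2J_0^2}\Big),$$

*with a universal implied constant, so that two properties hold after $t_0$:*

- *under $\mathsf H_0$, any given $N$ consecutive times contain a flag with probability at most $p$;*
- *any change with $J\ge J_0$ is flagged within $B$ steps with probability at least $1-p$.*

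*If $N\ge B^2$, no detector with these two properties has a delay of smaller order, even on $\mathbb R$.*

The proof is in Appendix A.5.

## 5. Application to specific manifolds

Take $c=d^2$, so that $H(m,x)=-2\exp_m^{-1}(x)$. Suppose that $m_0$ and the data lie in a convex closed ball $\mathcal D$ of radius $D/2$. Each step moves a fraction $2\alpha$ of the way toward the sample, so it stays in $\mathcal D$. We may take $\rho=2D$ and $b=4D$. The values of $\mu$ and $L$ below follow from Hessian comparison.

### 5.1. The manifold of SPD matrices

The affine-invariant metric on symmetric positive definite matrices has curvature in $[-1/2,0]$ (Criscitiello & Boumal, 2023). The guarantees apply with $k=1/\sqrt2$, $\mu=2$ and $L=2(1+kD)$.

### 5.2. The Grassmann manifold

The curvature lies in $[0,2]$ and the injectivity radius is $\pi/2$ (Bendokat et al., 2024). For $D<\pi/(2\sqrt2)$, the guarantees apply with $k=0$, $L=2$ and $\mu=2\sqrt2D\cot(\sqrt2D)$. All terms involving $k$ or $\sigma_4$ vanish.

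## 6. Discussion

We have determined the worst-case noise floor of constant-step R-SGD up to constants, and derived exponential guarantees for Riemannian CPD. The work is theoretical and has the following limitations.

- We do not know whether the $\sigma_4$ term in (5) is necessary. It matters only when the kurtosis is much larger than $1/(\alpha L)$ and some steps are much longer than $1/k$.
- The transient in (5) decays at half the rate of the one in (4), which remains valid.
- Theorem 4.2 is a worst case over unbiased gradient estimates and over dimension. Particular costs can behave better.
- We do not analyze retractions, and we have not optimized the burn-in time in Corollary 4.5.

## References

Bendokat, T., Zimmermann, R., and Absil, P.-A. A Grassmann manifold handbook: basic geometry and computational aspects. *Adv. Comput. Math.*, 2024.

Boniece, B. C., Horváth, L., and Trapani, L. Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422, 2026.

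Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control*, 2013.

Boukhateb, Y., Brunel, V.-E., and Stromme, A. J. Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909, 2026.

Brunel, V.-E. and Serres, J. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

Chang, X., Hu, Q., and Mostajeran, C. Sequential inference for Riemannian optimization via stochastic gradient descent. arXiv:2612.32956, 2026.

Condat, L. and Richtárik, P. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

Criscitiello, C. and Boumal, N. An accelerated first-order method for non-convex optimization on manifolds. *Found. Comput. Math.*, 2023.

Durmus, A., Jiménez, P., Moulines, É., and Said, S. On Riemannian stochastic approximation schemes with fixed step-size. *AISTATS*, 2021.

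Grimmer, B. and Shen, Q. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

Keriven, N., Garreau, D., and Poli, I. NEWMA: a new method for scalable model-free online change-point detection. *IEEE Trans. Signal Process.*, 2020.

Lai, T. L. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, 1998.

Liu, Z. and Zhou, Z. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

Sankararaman, A. and Narayanaswamy, B. Online heavy-tailed change-point detection. arXiv:2306.09548, 2023.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

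Sturm, K.-T. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.

Wang, X., Borsoi, R. A., and Richard, C. Non-parametric online change point detection on Riemannian manifolds. *ICML*, 2024.

Wang, X., Borsoi, R., Breloy, A., and Richard, C. Riemannian change point detection on manifolds with robust centroid estimation. arXiv:2508.18045, 2025.

Zhang, H. and Sra, S. First-order methods for geodesically convex optimization. *COLT*, 2016.

Zhang, Y., Kutta, T., and Shao, X. Online change-point monitoring for object-valued time series. arXiv:2609.10889, 2026.

## A. Proofs of the main results

### A.1. Theorem 4.1

Normalize $f(m^*)=0$. Strong convexity gives $\frac\mu2d^2(m,m^*)\le f(m)\le\frac1{2\mu}\|\nabla f(m)\|^2$.

**The potential.** Set

$$\beta=3/L,\qquad\theta=5\alpha k,\qquad\gamma=4\theta^2,\qquad Q(r,y)=\tfrac12r^2+(\beta+\theta r+\gamma y)\,y .$$

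Note that $\beta\ge6\alpha$. For $\tau\ge\beta$ and $m\in\mathcal D$, define

$$\Phi_\tau(m)=\min_{z\in\mathcal D,\ f(z)\le f(m)}\Big\{f(z)+\frac1\tau Q\big(d(m,z),\,f(m)-f(z)\big)\Big\}.$$

Closed bounded subsets of $\mathcal M$ are compact, so the minimum is attained and $\Phi_\tau$ is lower semicontinuous. We have

$$0\le\Phi_\tau\le f,\qquad\Phi_\beta=f,\qquad d^2(m,m^*)\le2(\tau+1/\mu)\,\Phi_\tau(m).\tag{6}$$

The first claim follows by taking $z=m$, and the second from $Q(r,y)\ge\beta y$. The third follows from $d^2(m,m^*)\le(\tau+1/\mu)\big(d^2(m,z)/\tau+\mu d^2(z,m^*)\big)$.

Fix $m$, $\tau$ and a minimizer $z$. Write $\nabla f$ for $\nabla f(m)$, and set

$$V=\exp_m^{-1}(z),\qquad r=\|V\|,\qquad y=f(m)-f(z),\qquad S=-\langle\nabla f,V\rangle,$$

$$w=\frac{\beta+\theta r+\gamma y}\tau,\qquad G=\frac S\tau+w\|\nabla f\|^2 .$$

By strong convexity,

$$y+\tfrac\mu2r^2\le S\le r\|\nabla f\|.\tag{7}$$

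**Lemma A.1.** *We have $w\le1$, $\ \gamma y/\tau\le\frac12$, $\ r^2/\tau\le(1-w)y$, and $\mu\Phi_\tau(m)\le G$.*

*Proof.* Let $\Psi(r,y)=Q(r,y)/\tau-y$, so that $\Phi_\tau(m)=f(m)+\Psi(r,y)$. Suppose that some $\tilde z\in\mathcal D$ has $d(m,\tilde z)\le\tilde r$ and $f(m)-f(\tilde z)\ge\tilde y\ge0$. The geodesic from $m$ to $\tilde z$ contains a point where $f$ has dropped by exactly $\tilde y$, and $Q$ increases in its first argument. Hence $\Psi(\tilde r,\tilde y)\ge\Psi(r,y)$. We apply this to two families of points, writing

$$p_r=\partial_r\Psi=\frac{r+\theta y}\tau,\qquad p_y=-\partial_y\Psi=1-w-\frac{\gamma y}\tau .$$

First take points on the geodesic from $m$ to $z$. Convexity allows $(\tilde r,\tilde y)=(tr,ty)$ for $t\in[0,1]$. Differentiating at $t=1$ gives

$$p_r\,r\le p_y\,y.\tag{8}$$

If $r>0$, this forces $p_y>0$. If $r=0$, then $y=0$ and $p_y=1-\beta/\tau\ge0$. Thus $w+\gamma y/\tau\le1$ in both cases. Together with $w\ge\gamma y/\tau$ and (8), this proves the first three claims.

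Next take points on the geodesic from $z$ to $m^*$, of length $\varrho$. Strong convexity allows

$$(\tilde r,\tilde y)=\big(r+t\varrho,\ \ y+tf(z)+\tfrac\mu2t(1-t)\varrho^2\big).$$

Let $q=\sqrt{2\mu f(z)}$, so that $q\le\|\nabla f\|$. Differentiating at $t=0$ gives $p_r\varrho\ge p_y(f(z)+\mu\varrho^2/2)\ge p_y\,q\varrho$. Hence $p_y\,q\le p_r$. This also holds if $\varrho=0$, since then $q=0$. Combining it with (8) gives $rq\le y$. Using also $y\le r\|\nabla f\|$, we get

$$(1-w)q^2=p_y\,q^2+\frac{\gamma y}\tau q^2\le\frac{rq+\theta yq+\gamma yq^2}\tau\le\frac y\tau+w\|\nabla f\|^2 .$$

Finally, $\Phi_\tau(m)=(1-w)f(z)+wf(m)+r^2/(2\tau)$. By (7),

$$2\mu\Phi_\tau(m)\le\frac{y+\mu r^2}\tau+2w\|\nabla f\|^2\le2G.\qquad\blacksquare$$

The next lemma holds for each realization of the noise.

**Lemma A.2.** *Let $\beta\le\tau'\le\tau\le\tau'+\alpha/8$. There is a vector $u\in T_m\mathcal M$, not depending on $\eta$, with $\|u\|^2\le2G$ and the following property. For every step $m'=\exp_m(-\alpha H)$ as in (A3), with $H=\nabla f+\eta$,*

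$$\Phi_{\tau'}(m')\le\Phi_\tau(m)-\tfrac58\alpha G-\alpha\langle u,\eta\rangle+11k\alpha^2\|\eta\|^2\sqrt G+\frac{3\alpha^2\|\eta\|^2+100k^2\alpha^4\|\eta\|^4}{\tau'}.\tag{9}$$

*Proof.* Put $\omega=\tau/\tau'$, so that $0\le\omega-1\le\alpha/(8\tau')\le1/48$. Let $n=\alpha\|\eta\|^2$ and $h=f(m')-f(m)$. Smoothness, $\alpha L\le\frac12$ and $\langle\eta,H\rangle\le\|\eta\|^2+\frac14\|H\|^2$ give

$$h\le-\alpha\langle\nabla f,H\rangle+\tfrac12L\alpha^2\|H\|^2\le n-\tfrac12\alpha\|H\|^2.\tag{10}$$

Let $r'=d(m',z)$ and $Y=\max\{y+h,0\}$. Then $Y\le y+n$, and

$$\Phi_{\tau'}(m')\le f(z)+Q(r',Y)/\tau'+(y+h-Y).$$

Indeed, if $y+h\ge0$, then $z$ is admissible at $m'$. Otherwise $Y=0$, and we use $\Phi_{\tau'}(m')\le f(m')=f(z)+y+h$.

Substitute the identity

$$Q(r',Y)=Q(r,y)+\tfrac12(r'^2-r^2)+\tau w(Y-y)+Y\big[\theta(r'-r)+\gamma(Y-y)\big].$$

This bounds $\Phi_{\tau'}(m')-\Phi_\tau(m)$ by the sum of the four left-hand sides below.

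(i) Since $\Phi_\tau(m)\le f(m)$, we have $Q(r,y)/\tau\le y$. Hence

$$(\omega-1)\frac{Q(r,y)}\tau\le\frac{\alpha y}{8\tau'}.$$

(ii) By (2),

$$\frac{r'^2-r^2}{2\tau'}\le\frac{-\alpha S+\alpha\langle\eta,V\rangle+\frac12(1+kr)\alpha^2\|H\|^2}{\tau'}.$$

(iii) Since $y+h-Y\le0$ and $w\le1$,

$$\omega w(Y-y)+(y+h-Y)\le wh+(\omega-1)w(Y-y)\le wh+\frac{\alpha n}{8\tau'}.$$

(iv) We have

$$\frac Y{\tau'}\big[\theta(r'-r)+\gamma(Y-y)\big]\le\frac{y+n}{\tau'}\Big(\frac\alpha8+\gamma n\Big).$$

This is trivial if $Y=0$. Otherwise $Y-y=h$. Since $r'-r\le\alpha\|H\|$, (10) then bounds the bracket by $\alpha(\theta\|H\|-2\theta^2\|H\|^2)+\gamma n\le\alpha/8+\gamma n$.

Now bound $wh$ by the first inequality in (10). The total coefficient of $\alpha\|H\|^2$ is

$$a=\frac{\alpha(1+kr)}{2\tau'}+\frac{\alpha L}2w\le\frac{\omega w}{10}+\frac w4\le\frac38w,$$

where we used $\alpha(1+kr)\le\tau w/5$. Set $u=(w-2a)\nabla f-V/\tau'$ and expand $H=\nabla f+\eta$. The sum of (i)–(iv) is at most

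$$-\frac{\alpha(S-y/4)}{\tau'}-\alpha(w-a)\|\nabla f\|^2-\alpha\langle u,\eta\rangle+\Big(a+\frac\alpha{4\tau'}+\frac{\gamma y}{\tau'}\Big)n+\frac{\gamma n^2}{\tau'}.$$

Since $y\le S$ and $a\le\frac38w$, the first two terms add up to at most $-\frac58\alpha G$. By Lemma A.1 and Cauchy–Schwarz,

$$\|u\|^2\le\omega^2\Big(w\|\nabla f\|+\sqrt{(1-w)y/\tau}\Big)^2\le\omega^2\big(w\|\nabla f\|^2+y/\tau\big)\le2G .$$

Lemma A.1 also gives $r/\tau\le\sqrt G$ and $\gamma y/\tau\le\sqrt{\gamma y/(2\tau)}\le\theta\sqrt{2G}$. So the coefficient of $n$ is at most

$$\frac{9\alpha}{4\tau'}+\Big(\frac14+\frac\omega{10}\Big)\frac{\theta r}\tau+\Big(\frac14+\omega\Big)\frac{\gamma y}\tau\le\frac{3\alpha}{\tau'}+2.2\,\theta\sqrt G .$$

Substituting $\theta=5\alpha k$ and $\gamma=100\alpha^2k^2$ gives (9). $\blacksquare$

**Proof of (a).** Take expectations in (9) with $m$ fixed, and use $11k\alpha^2\sigma^2\sqrt G\le\alpha G/8+242k^2\alpha^3\sigma^4$. This gives

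$$\mathbb E\Phi_{\tau'}(m')\le\Phi_\tau(m)-\frac\alpha2G+242k^2\alpha^3\sigma^4+\frac{3\alpha^2\sigma^2+100k^2\alpha^4\sigma_4^4}{\tau'}.\tag{11}$$

By Lemma A.1, $\Phi_\tau(m)-\alpha G/2\le(1-\alpha\mu/2)\Phi_\tau(m)$. The resulting inequality no longer involves the choice of $z$. We iterate it along the schedule $\tau_t=\beta+\alpha(s-t)/8$. By (6), the potential starts at or below $\Delta_0$ and ends at $\Delta_s$.

Two sums appear. The first is $\sum_{j<s}(1-\alpha\mu/2)^j\le2T/\alpha$. The second is

$$\sum_{j<s}\frac{\alpha(1-\alpha\mu/2)^j}{\beta+\alpha j/8}\le8e^{1/4}\int_0^{\alpha s}\frac{Le^{-\mu t/2}}{1+Lt}\,dt\le8e^{1/4}\Big(\ell+\frac{2e^{-1/2}LT}{1+LT}\Big)\le23\,\ell.\tag{12}$$

For the first inequality in (12), note that on $t\in[\alpha j,\alpha(j+1)]$ we have $24+\alpha Lj\ge1+Lt$ and $(1-\alpha\mu/2)^j\le e^{1/4}e^{-\mu t/2}$. For the second, split the integral at $T$. For the third, use $x/(1+x)\le\log(1+x)$. We conclude that

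$$\mathbb E\Delta_s\le(1-\alpha\mu/2)^s\Delta_0+69\,\alpha\sigma^2\ell+484\,k^2\alpha^2\sigma^4T+2300\,k^2\alpha^3\sigma_4^4\ell .$$

The first inequality in (10) also gives $\mathbb Ef(m')\le f(m)-\frac34\alpha\|\nabla f\|^2+\frac12L\alpha^2\sigma^2$. Iterating this yields (4), which supplies the other entry of the minimum in (5).

**Proof of (b).** Take $\tau=\tau'=3/\mu$. By Lemma A.1 and (7), $f(m)\le\Phi_\tau(m)+y\le4G/\mu$. We may therefore replace $\alpha G/2$ by $\alpha\mu f(m)/8$ in (11). Sum over $t<s$ and divide by $\alpha\mu s/8$.

**Proof of (c).** Let $0\le\nu\le\nu_0=1/(16\alpha b^2)$. Hoeffding's lemma gives

$$\mathbb Ee^{-\nu\alpha\langle u,\eta\rangle}\le e^{\nu^2\alpha^2b^2G}\le e^{\nu\alpha G/16}.$$

Moreover, $11k\alpha^2b^2\sqrt G\le\alpha G/16+484k^2\alpha^3b^4$ and $100\alpha/\tau'\le17$. By (9) and Lemma A.1,

$$\mathbb Ee^{\nu\Phi_{\tau'}(m')}\le\exp\Big(\nu\Big[(1-\alpha\mu/2)\Phi_\tau(m)+501k^2\alpha^3b^4+\frac{3\alpha^2b^2}{\tau'}\Big]\Big).$$

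Apply this backward from time $s$, with $\nu=\nu_0(1-\alpha\mu/2)^j$ at stage $j=0,\dots,s-1$. Then use Markov's inequality. For any deterministic schedule allowed by Lemma A.2, with probability at least $1-\delta$,

$$\Phi_{\tau_s}(m_s)\le\Big(1-\frac{\alpha\mu}2\Big)^s\Phi_{\tau_0}(m_0)+\sum_{j<s}\Big(1-\frac{\alpha\mu}2\Big)^j\Big(501k^2\alpha^3b^4+\frac{3\alpha^2b^2}{\tau_{s-j}}\Big)+16\alpha b^2\log\frac1\delta.\tag{13}$$

The schedule and the two sums from part (a) now give (c). $\blacksquare$

### A.2. Theorem 4.2

Write $v=\alpha\sigma^2$. In both instances below, the samples $x_t$ are independent uniform signs.

**A flat instance.** On $\mathbb R^s$, with standard basis $(\mathbf e_j)$, let

$$f(m)=\tfrac12\sum_ja_j\langle m,\mathbf e_j\rangle^2,\qquad a_j=\max\big\{\mu,\min\{L,1/(\alpha j)\}\big\}.$$

Let $H(m,x)=\nabla f(m)+x\sigma\mathbf e_{j(m)}$, where $j(m)$ is the largest index of a zero coordinate of $m$. The noise is switched off if there is no such index or if $\|m\|>s\alpha\sigma$. The ball of radius $(s+1)\alpha\sigma$ is then invariant, and we take it as $\mathcal D$.

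Starting from $0$, coordinate $j$ receives noise exactly once and is then contracted $j-1$ times. Hence

$$\Delta_s=\frac v2\sum_{j=1}^s\alpha a_j(1-\alpha a_j)^{2(j-1)}.$$

Let $K=\lfloor T/\alpha\rfloor\ge T/(2\alpha)$. For $j\le K$, we have $\alpha a_j=\min\{\alpha L,1/j\}$ and $(1-\alpha a_j)^{j-1}\ge1/e$. Therefore

$$\Delta_s\ge\frac v{2e^2}\sum_{j=1}^K\frac1{j+1/(\alpha L)}\ge\frac v{2e^2}\log\Big(1+\frac{LT}3\Big)\ge\frac{v\ell}{45}.\tag{14}$$

If $k=0$ or $LT<3$, then $\mathcal F\le3v\ell$, and the theorem follows.

**A hyperbolic instance.** Suppose that $k>0$ and $LT\ge3$. We use the classical outward drift of random walks in negative curvature. Set

$$k_0^2=\min\{k^2,L/v\},\qquad\chi=k_0\alpha\sigma,\qquad\bar r=k_0vT/12 .$$

Then $\chi^2\le\alpha L<1$. In the hyperbolic plane of curvature $-k_0^2$, fix $m^*$ and write $r=d(m,m^*)$. Let $f=r^2/(2T)$, and let $\mathcal D$ be the ball $r\le2\bar r+\alpha\sigma$. On $\mathcal D$, the eigenvalues of the Hessian of $f$ are at least $1/T\ge\mu$ and at most

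$$\frac{1+k_0r}T\le\frac2T+\frac{k_0^2v}6\le L .$$

Let $U(m)$ be a measurable unit vector field orthogonal to $\nabla f(m)$, and define

$$H(m,x)=\nabla f(m)+x\sigma\,U(m)\,\mathbf 1\{r\le\bar r\}.$$

If $r>\bar r$, the next radius is $r'=(1-\alpha/T)r\in[\bar r/2,r]$.

If $r\le\bar r$, the step has inward component $a=\alpha r/T$ and length $l=\sqrt{a^2+\alpha^2\sigma^2}$. Thus $r'\le2\bar r+\alpha\sigma$, and $\mathcal D$ is invariant. The hyperbolic law of cosines, together with $\sinh t\le\min\{1,t\}\cosh t$, gives

$$\cosh k_0r'=\cosh k_0r\,\cosh k_0l-\frac al\sinh k_0r\,\sinh k_0l\ \ge\ (1-k_0a)\cosh\chi\,\cosh k_0r .$$

Here $k_0a\le\chi^2/12$, so $\log(1-k_0a)\ge-\chi^2/6$. Also $\log\cosh\chi\ge\chi^2/2-\chi^4/12\ge5\chi^2/12$. Hence $\log\cosh k_0r$ increases by at least $\chi^2/4$, for either sign of the noise.

Let $r_t=d(m_t,m^*)$. If $r_t\le\bar r$ for all $t<s$, then $k_0r_s\ge s\chi^2/4$, so $r_s\ge3\bar r$. Otherwise the radius exceeds $\bar r$ at some time, and it never falls below $\bar r/2$ afterwards. In both cases,

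$$\Delta_s\ge\frac{\bar r^2}{8T}=\frac{\min\{k^2v^2,Lv\}\,T}{1152}.\tag{15}$$

Since $\mathcal F\le v\ell+\min\{k^2v^2,Lv\}T$, the larger of the bounds (14) and (15) is at least $\mathcal F/1200$. $\blacksquare$

### A.3. Theorem 4.3

Let $\alpha\in\{\lambda,\Lambda\}$, $\tau=3/\mu$ and $d_0=d(m_0,m^*)$. Take $z=m^*$ in the definition of $\Phi_\tau(m_0)$. Since $f(m_0)\le\min\{Ld_0^2/2,\rho d_0\}$,

$$\frac8\mu\Phi_\tau(m_0)\le\frac83\big(2+\theta\rho+4\theta^2\rho^2\big)d_0^2\le A^2d_0^2 .$$

With this constant schedule, the sum in (13) is at most $1002k^2\alpha^2b^4/\mu+2\alpha b^2$. By (6), $d^2(m_s,m^*)\le8\Phi_\tau(m_s)/\mu$. Taking square roots shows that, with probability at least $1-\delta$,

$$d(m_s,m^*)\le A\,d_0\,e^{-\alpha\mu s/4}+12\,b\sqrt{\frac{\alpha\log(e/\delta)}\mu}+\frac{90\,k\alpha b^2}\mu.\tag{16}$$

For both step sizes, the right-hand side is at most $R_s(\delta)$. A union bound and the triangle inequality give the first claim.

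For the second claim, choose $\delta$ so that $\log(e/\delta)=\mu\xi^2/(2304\Lambda b^2)$. If $\delta\ge1$, there is nothing to prove. Otherwise $2R_t(\delta)<\xi$ for all large $t$. $\blacksquare$

### A.4. Theorem 4.4

By (16), with probability at least $1-2\delta$, both iterates lie within $\xi/2$ of $m_1^*$ at time $t_r$. Condition on a history in this event.

During the next $B$ steps, the slow iterate travels at most $\lambda\rho B\le\xi/8$. It therefore ends within $5\xi/8$ of $m_1^*$.

Apply (16) to the fast iterate, restarted at $t_r$ with objective $f_2$. Since $Ae^{-\Lambda\mu B/4}\le1/4$, it ends within $(J+\xi/2)/4+\xi/2$ of $m_2^*$ with conditional probability at least $1-\delta$. In that case, the triangle inequality gives $g_{t_r+B}\ge\frac34J-\frac54\xi>\xi$. $\blacksquare$

### A.5. Corollary 4.5

**Upper bound.** Take

$$\delta=\frac p{3N},\quad\xi=\frac{J_0}4,\quad\Lambda=\frac{\mu J_0^2}{288^2\,b^2\log(e/\delta)},\quad B=\Big\lceil\frac{18}{\Lambda\mu}\Big\rceil,\quad\lambda=\min\Big\{\frac\Lambda2,\frac\xi{8\rho B}\Big\}.$$

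For small $J_0$, we have $\Lambda\le1/(2L)$, $A\le20$ and $90k\Lambda b^2/\mu\le J_0/24$. The middle term of $R_t(\delta)$ equals $J_0/24$. Choose $t_0$ so that the first term is at most $J_0/24$ for $t\ge t_0$. Then $2R_t(\delta)\le\xi$ for these $t$. Theorem 4.3 with a union bound gives the first property, and Theorem 4.4 gives the second.

**Lower bound.** We follow the blocking argument of Lai (1998). On $\mathbb R$, take $c(x,m)=\mu(m-x)^2/2$ and samples in $\{\pm b/(2\mu)\}$. Let their mean be $0$ before the change and $J_0$ after it. The likelihood ratio of one sample has second moment $1+\varepsilon^2$ under $P_1$, where $\varepsilon=2\mu J_0/b\le1$.

Consider any detector with the two properties and delay $B'\le B$. Choose $\lfloor N/B'\rfloor$ disjoint blocks of length $B'$ in a window of $N$ times after its burn-in. For one of them, the event $E$ that the window's first flag falls in that block has probability at most $p/\lfloor N/B'\rfloor$ under $\mathsf H_0$.

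If the change occurs just before this block, then $E$ has probability at least $1-2p\ge1/2$. The event depends on at most $B'$ post-change samples, so Cauchy–Schwarz gives

$$\frac14\le\frac{p\,(1+\varepsilon^2)^{B'}}{\lfloor N/B'\rfloor}.$$

Since $N\ge B'^2$, we have $\lfloor N/B'\rfloor\ge\sqrt N/2$. Therefore

$$B'\ge\frac{b^2}{4\mu^2J_0^2}\log\frac{\sqrt N}{8p}.$$

For $p\le1/16$, this is at least a universal multiple of $b^2\log(N/p)/(\mu J_0)^2$. $\blacksquare$
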